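# Causal Rate Distortion Function in Discrete and Continuous Time: Existence and Exact Form of the Optimal Reconstruction Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal rate distortion function is studied for an arbitrary source without feedback, Polish reconstruction alphabets, and any countable totally ordered time set. Continuous time is covered through the rational instants, and rate and distortion are totals over the time set. For every measurable distortion with values in $[0,\infty]$, each kernel that is optimal at a negative slope is shown to be an exponential tilt of its output distribution. The exponent consists of the distortion and a martingale that does not anticipate the reconstruction. A necessary and sufficient condition for optimality is given in the same generality. Existence and a dual formula are proved for lower semicontinuous distortions that are coercive or satisfy a dominance condition at infinity. For bounded distortions, we determine exactly which moments of the optimal density are bounded uniformly over all sources and horizons.

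## I. INTRODUCTION

The subject of this paper is the causal reconstruction $Y$ of a source $X$ that carries the least information under a fidelity constraint. The quantity of interest is
$$
R(D)=\inf\{I(X;Y):\ Y\text{ is causal in }X,\ E\,d(X,Y)\le D\},\tag{1}
$$
which goes back to Gorbunov and Pinsker [2].

Charalambous, Stavrou and Kourtellaris [1] consider the instants $0,\dots,n$ and a distortion $d=\sum_i\rho_i(x^i,y^i)$ that is bounded and continuous in $y$, with an integrable bound. Assuming that the causal kernels form a weak\*-closed set, they obtain a possibly finitely additive minimizer. Their main theorem gives it the form
$$
q^*(dy^n;x^n)=\bigotimes_{i=0}^n\frac{e^{s\rho_i(x^i,y^i)}\nu_i^*(dy_i;y^{i-1})}{\int e^{s\rho_i(x^i,y^i)}\nu_i^*(dy_i;y^{i-1})},\qquad s\le0 .\tag{2}
$$

In general (2) lacks a cost-to-go term (see Section V-A). The corrected backward recursion is stated in [5, Theorem 4.1] for a finite horizon, assuming existence and Gateaux differentiability. For discrete choice problems, the recursion appears in [6], and necessary and sufficient conditions appear in [7]. All these descriptions step from one instant to the next, which is impossible in continuous time.

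Existence under compactness or continuity hypotheses is treated in [3], [4]. Zou, Fan, Gao and Wang [8] prove existence in the classical problem for lower semicontinuous distortions on noncompact, locally compact alphabets. They pose the causal case as an open problem.

The following results hold for any countable totally ordered time set and any source without feedback.

1. **Form of the kernel** (Theorems IV.3 and IV.4). For any measurable $d$ with values in $[0,\infty]$, a kernel that is optimal at slope $s<0$ satisfies
$$
q^*(dy;x)=e^{\,s\,d(x,y)+N(x,y)}\,\nu^*(dy),\qquad R(D)=sD+E\,N,\tag{3}
$$
where $D$ is its distortion. Here $N$ closes a martingale that depends on $y$ only through its strict past. It is a martingale under *every* causal law of finite cost relative to $\nu^*$, and it is the limit of explicit recursions. A Kuhn–Tucker condition that is necessary and sufficient accompanies (3).

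2. **Existence and duality** (Theorem III.4). A countably additive minimizer exists whenever $R(D)<\infty$, if $d$ is lower semicontinuous in $y$ and is coercive or dominated at infinity (Assumption III.3). This answers the question of [8] in both regimes considered there.

3. **Continuous time** (Corollary V.1). On $[0,1]$, existence and (3) hold for squared error with a square integrable source, and for bounded losses with a finite reconstruction alphabet. If the source filtration is Brownian, $N$ is a constant plus a stochastic integral.

4. **Sharp integrability** (Theorem V.2). Let $p\notin[0,1]$. Over all problems with $0\le|s|d\le B$, the $p$-th moment of $dq^*/d\nu^*$ under the product of the marginals is bounded if and only if
$$
B<\Big|\frac1p+\frac1{p-1}+2\log\frac p{p-1}\Big|.
$$

Several ideas come from elsewhere. The classical model for (3) is due to Csiszár [9], and the Cauchy argument for entropy projections is from [10]. The linear description of causality comes from causal transport [11], [12]. Eckstein and Pammer [13] use minimax duality and backward recursions for entropic causal transport with a finite horizon and two prescribed marginals. The dominance condition is adapted from [8]. The martingale property of $N$ is analogous to a theorem of Kabanov and Stricker [14] on exponential utility. Theorem V.2 uses the Bellman function method of Burkholder [15], as applied to sharp reverse Hölder inequalities in [16].

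## II. PROBLEM FORMULATION

Let $T$ be a nonempty countable totally ordered set. The source is a probability space $(\mathcal X,\mathcal F,\mu)$ with an increasing family of sub-$\sigma$-algebras $\mathcal F_t$, $t\in T$.

The reconstruction takes values in $\mathcal Y=\prod_{t\in T}\mathcal Y_t$, where each $\mathcal Y_t$ is Polish. Let $\mathcal G$ be the Borel $\sigma$-algebra of $\mathcal Y$. Let $\mathcal G_t$ be generated by $y^t=(y_u)_{u\le t}$, and $\mathcal G_{t-}$ by $(y_u)_{u<t}$.

The distortion is a measurable map $d:\mathcal X\times\mathcal Y\to[0,\infty]$. All measures are countably additive, logarithms are natural, and $0\cdot\infty=0$. We write $\lambda=-s>0$.

### A. Causal Rate Distortion Function

A probability measure on $\mathcal X\times\mathcal Y$ with first marginal $\mu$ can be written as $P=\mu\otimes q$ for a stochastic kernel $q$. Let $\nu_P$ be its second marginal, and let $I(P)=\mathbb D(P\|\mu\times\nu_P)$, where $\mathbb D$ is relative entropy.

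**Definition II.1.** Let $S\subset T$. The law $P=\mu\otimes q$ is *$S$-causal* if $q(F;\cdot)$ has an $\mathcal F_t$-measurable version for all $t\in S$ and $F\in\mathcal G_t$. It is *causal* if it is $T$-causal.

**Definition II.2.** With infima over causal laws, set
$$
R(D)=\inf\{I(P):E_Pd\le D\},\qquad \Lambda(\lambda)=\inf\{I(P)+\lambda E_Pd\}.
$$
A causal law is *$\lambda$-optimal* if it attains $\Lambda(\lambda)<\infty$.

For $T=\{0,\dots,n\}$ and $\mathcal F_t=\sigma(X^t)$, this is the function of [1] without the normalization by $n+1$.

**Lemma II.3.** Suppose $D>\inf\{D':R(D')<\infty\}$ and $R(D)>\inf R$. Then $R(D)=\Lambda(\lambda)-\lambda D$ for some $\lambda>0$. A causal law attains $R(D)$ if and only if it is $\lambda$-optimal and $E_Pd=D$.

*Proof.* The function $R$ is convex and non-increasing, so it has a subgradient $-\lambda\le0$ at $D$. Since $R(D)>\inf R$, we have $\lambda>0$. The subgradient inequality gives $I(P)+\lambda E_Pd\ge R(D)+\lambda D$ for every causal $P$. Both claims follow. $\bullet$

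For a probability measure $\nu$ on $\mathcal Y$, put
$$
J_\nu(P)=\mathbb D(P\|\mu\times\nu)+\lambda E_Pd,\qquad \Gamma(\nu)=\inf_{P\text{ causal}}J_\nu(P).
$$
Since $\mathbb D(P\|\mu\times\nu)=I(P)+\mathbb D(\nu_P\|\nu)$, we have
$$
\Lambda(\lambda)=\inf_\nu\Gamma(\nu).\tag{4}
$$

### B. Potentials

An *elementary potential* is a finite sum
$$
N(x,y)=g_0(x)+\sum_jf_j(y^{t_j})\big(g_j-E_\mu[g_j|\mathcal F_{t_j}]\big)(x),
$$
where the $f_j$ are bounded and continuous, and the $g_j$ are bounded and measurable. The number $c(N)=\int N(x,y)\mu(dx)$ does not depend on $y$. We call $N$ *$\lambda$-admissible* if
$$
\int e^{N(x,y)-\lambda d(x,y)}\mu(dx)\le1\qquad\text{for every }y\in\mathcal Y.
$$

**Lemma II.4.**

1. A finite measure $P$ is a causal law if and only if $\int N\,dP=c(N)$ for all elementary $N$.
2. Let $\pi=\mu\times\nu$, and let $P=L\pi$ have first marginal $\mu$. Then $P$ is $S$-causal if and only if $E_\pi[L|\mathcal F\otimes\mathcal G_t]=E_\pi[L|\mathcal F_t\otimes\mathcal G_t]$ for all $t\in S$.
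3. If $P$ is causal and $N$ is $\lambda$-admissible, then $I(P)+\lambda E_Pd\ge c(N)$. Equality forces $P=e^{N-\lambda d}(\mu\times\nu_P)$.

*Proof.* The terms $g_0$ fix the first marginal. For bounded $f(y^t)$, put $\bar f(x)=\int f\,q(dy;x)$. Then
$$
\int f\,(g-E_\mu[g|\mathcal F_t])\,dP=E_\mu\big[(\bar f-E_\mu[\bar f|\mathcal F_t])\,g\big].
$$
This and a monotone class argument give part 1. If $P=L\pi$, the left side equals $\int(L-E_\pi[L|\mathcal F_t\otimes\mathcal G_t])fg\,d\pi$, which gives part 2.

For part 3, assume the cost is finite and let $K=dP/d(\mu\times\nu_P)$. By part 1 and Jensen's inequality,
$$
I(P)+\lambda E_Pd-c(N)=-E_P\log\frac{e^{N-\lambda d}}K\ge-\log\int_{\{K>0\}}e^{N-\lambda d}\,d(\mu\times\nu_P)\ge0.
$$
Equality in both places forces $K=e^{N-\lambda d}$ almost everywhere. $\bullet$

## III. EXISTENCE OF THE OPTIMAL CAUSAL RECONSTRUCTION KERNEL

Existence and duality are obtained together, by one minimax argument over densities and a second over output distributions.

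### A. Fixed Reference Measure

We use the following standard form of the minimax theorem.

**Lemma III.1.** Let $C$ be a nonempty convex subset of a Hausdorff topological vector space, and let $\Theta$ be convex. Let $\Psi:C\times\Theta\to\mathbb R$ be convex with compact sublevel sets in the first variable, and concave in the second. Then $\inf_C\sup_\Theta\Psi=\sup_\Theta\inf_C\Psi$, and the infimum on the left is attained when finite.

*Proof.* We may assume $a=\sup\inf\Psi<\infty$. By compactness, it suffices to find, for any $\varepsilon>0$ and $\theta_1,\dots,\theta_m$, a point $k$ with $\Psi(k,\theta_j)\le a+\varepsilon$ for all $j$.

If there is none, separation in $\mathbb R^m$ gives probability weights $w_j$ with $\sum_jw_j\Psi(k,\theta_j)\ge a+\varepsilon$ for all $k$. By concavity, $\inf_k\Psi(k,\sum_jw_j\theta_j)\ge a+\varepsilon$, a contradiction. $\bullet$

Define
$$
\Phi(\nu;\lambda,N)=c(N)+1-\int e^{N-\lambda d}\,d(\mu\times\nu).
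$$

**Lemma III.2.** For every measurable $d$ and every $\nu$, with suprema over elementary $N$,
$$
\Gamma(\nu)=\sup_N\Phi(\nu;\lambda,N),\tag{5}
$$
$$
\inf_{P\text{ causal},\ E_Pd\le D}\mathbb D(P\|\mu\times\nu)=\sup_{\lambda>0,\ N}\{\Phi(\nu;\lambda,N)-\lambda D\}.\tag{6}
$$
Both infima over $P$ are attained when finite.

*Proof.* Let $\pi=\mu\times\nu$. Let $C$ be the set of $K\ge0$ such that $K\log K$ and $Kd$ are $\pi$-integrable, with the weak topology of $L^1(\pi)$. Put
$$
\Psi(K;\lambda,N)=c(N)+\int\big[K\log K-K+1+(\lambda d-N)K\big]\,d\pi .
$$
This is affine in $(\lambda,N)$ and convex in $K$. Its sublevel sets are convex, uniformly integrable, and closed in $L^1$ by Fatou's lemma. They are therefore weakly compact.

Pointwise minimization gives $K=e^{N-\lambda d}\in C$, with value $\Phi(\nu;\lambda,N)$. By Lemma II.4, $\sup_N\Psi$ equals $J_\nu(K\pi)$ if $K\pi$ is causal, and $+\infty$ otherwise.

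Lemma III.1 with $\lambda$ fixed gives (5). Applied to $\Psi-\lambda D$ with $\lambda$ free, it gives (6). $\bullet$

### B. Compactness and Existence

**Assumption III.3.** Each $\mathcal Y_t$ is a subspace of a compact metrizable space $\hat{\mathcal Y}_t$, and the following hold with $\hat{\mathcal Y}=\prod_t\hat{\mathcal Y}_t$.

1. The distortion has a measurable extension $\hat d:\mathcal X\times\hat{\mathcal Y}\to[0,\infty]$ that is lower semicontinuous in $y$.
2. There are Borel maps $\sigma_t:\hat{\mathcal Y}_t\to\mathcal Y_t$ such that $d(x,(\sigma_t(y_t))_t)\le\hat d(x,y)$.

There are two basic cases.

- *Coercive distortions.* Suppose the sets $\{y:d(x,y)\le a\}$, $a<\infty$, are compact. Take any metrizable compactifications, put $\hat d=\infty$ outside $\mathcal Y$, and let $\sigma_t$ be the identity on $\mathcal Y_t$ and constant elsewhere.
- *Distortions that are largest at infinity.* Suppose $d=\sum_t\rho_t(x,y_t)$ on locally compact alphabets, where $\rho_t(x,\cdot)\ge0$ is lower semicontinuous and tends to its supremum at infinity. Take one-point compactifications. Hamming distortion is an example.

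Some hypothesis of this kind is needed. For $d=e^{-|y|}$ on $\mathbb R$, the value $\Lambda(\lambda)=0$ is not attained.

**Theorem III.4.** Under Assumption III.3, $R(D)$ and $\Lambda(\lambda)$ are attained whenever they are finite. Moreover, for all $\lambda>0$ and $D\ge0$,
$$
\Lambda(\lambda)=\sup\{c(N):N\text{ is }\lambda\text{-admissible}\},\qquad R(D)=\sup_{\lambda>0}\{\Lambda(\lambda)-\lambda D\}.\tag{7}
$$

*Proof.* The maps $\sigma_t$ turn a causal law on $\mathcal X\times\hat{\mathcal Y}$ into one on $\mathcal X\times\mathcal Y$, with no larger information or distortion. Hence the two problems have the same values, and attainment transfers. Admissible potentials on $\hat{\mathcal Y}$ restrict to admissible potentials on $\mathcal Y$. In view of part 3 of Lemma II.4, we may therefore assume that $\mathcal Y$ is compact and $d$ is lower semicontinuous in $y$.

By Fatou's lemma, the bounded function $y\mapsto\int e^{N-\lambda d}d\mu$ is upper semicontinuous. Thus $\Phi$ is affine and lower semicontinuous in $\nu$, which ranges over a weakly compact convex set. It is concave in $(\lambda,N)$.

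The infimum of (6) over $\nu$ is $R(D)$. Lemma III.1 gives
$$
R(D)=\sup_{\lambda>0,\ N}\{c(N)+1-m(\lambda,N)-\lambda D\},\qquad m(\lambda,N)=\max_y\int e^{N-\lambda d}d\mu .
$$
It also gives a minimizing $\nu$ when $R(D)<\infty$. Lemma III.2 then supplies a causal $P$ with $E_Pd\le D$ and $I(P)\le\mathbb D(P\|\mu\times\nu)=R(D)$.

The same argument applied to (5) shows that $\Lambda(\lambda)$ is attained when finite, and that $\Lambda(\lambda)=\sup_N\{c(N)+1-m(\lambda,N)\}$. This proves the second formula in (7).

Finally, $N+1-m(\lambda,N)$ is admissible, because $me^{1-m}\le1$. Together with Lemma II.4, this proves the first formula. $\bullet$

## IV. NECESSARY AND SUFFICIENT CONDITIONS OF OPTIMALITY

In this section $d$ is only measurable, unless stated otherwise. We first impose causality at finitely many instants and then pass to the limit. The main step is to show that the resulting potentials are uniformly integrable.

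### A. Finitely Many Instants

Fix $\nu$ with $\Gamma(\nu)<\infty$, and put $\pi=\mu\times\nu$. Let $S=\{t_1<\dots<t_m\}\subset T$. Let $\mathcal F_{t_0}$ and $\mathcal G_{t_0}$ be trivial, and set $\mathcal F_{t_{m+1}}=\mathcal F$ and $\mathcal G_{t_{m+1}}=\mathcal G$. Define
$$
\mathcal A_i=\mathcal F_{t_i}\otimes\mathcal G_{t_{i-1}},\qquad\mathcal H_i=\mathcal F_{t_i}\otimes\mathcal G_{t_i}.
$$
Then $\mathcal H_{i-1}\subset\mathcal A_i\subset\mathcal H_i$. The source advances at the first inclusion, and the reconstruction at the second.

Define $[0,\infty]$-valued functions backwards, for $i=m+1,\dots,1$, by
$$
W_{m+1}=\lambda d,\qquad V_i=-\log E_\pi[e^{-W_i}|\mathcal A_i],\qquad W_{i-1}=E_\pi[V_i|\mathcal H_{i-1}].\tag{8}
$$
Write $\Gamma^S$ for the constant $W_0$. Put $k_i=e^{V_i-W_i}$ where $V_i<\infty$, and $k_i=1$ elsewhere. Set
$$
K_i=\prod_{j\le i}k_j,\qquad M_i=W_0+\sum_{j\le i}(V_j-W_{j-1}),
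$$
with $K_0=1$, and with $M_i=0$ where one of its terms is infinite. Note that $M_i$ is $\mathcal A_i$-measurable.

Let $K^S=K_{m+1}$, $N^S=M_{m+1}$ and $P^S=K^S\pi$. Where all the $V_j$ and $W_j$ are finite,
$$
M_i=\log K_{i-1}+V_i,\qquad N^S=\log K^S+\lambda d.\tag{9}
$$

**Lemma IV.1.** The law $P^S$ is $S$-causal, and $J_\nu(P^S)=\Gamma^S$. For every $S$-causal $P$ with $J_\nu(P)<\infty$, all $V_i$ and $W_i$ are $P$-integrable, $(M_i,\mathcal H_i)$ is a $P$-martingale with mean $\Gamma^S$, and
$$
J_\nu(P)=\Gamma^S+\mathbb D(P\|P^S).\tag{10}
$$

*Proof.* Let $P=L\pi$ be $S$-causal. Put $L_i=E_\pi[L|\mathcal H_i]$ and $\ell_i=L_i/L_{i-1}$. By Lemma II.4, $E_\pi[L|\mathcal A_i]=L_{i-1}$. Bayes' rule then gives, $P$-a.s.,
$$
E_P[V_i|\mathcal H_{i-1}]=W_{i-1},\qquad E_P[\eta/\ell_i|\mathcal A_i]\le E_\pi[\eta|\mathcal A_i],\tag{11}
$$
for every $\mathcal H_i$-measurable $\eta\ge0$.

Suppose $J_\nu(P)<\infty$. Then $W_{m+1}$ and all $\log L_i$ are $P$-integrable. If $W_i$ is integrable, then (11) with $\eta=e^{-W_i}$ and Jensen's inequality give
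$$
0\le V_i\le E_P[W_i+\log\ell_i\,|\,\mathcal A_i].
$$
So $V_i$ is integrable, and by (11) so is $W_{i-1}$. Backward induction proves integrability, and (11) gives the martingale property.

By (9), $J_\nu(P)=E_P\log(L/K^S)+E_PN^S$, which is (10). In particular, $\Gamma^S\le\Gamma(\nu)<\infty$.

Since $\pi$ is a product measure and $k_i$ is $\mathcal H_i$-measurable,
$$
E_\pi[k_i|\mathcal F\otimes\mathcal G_{t_{i-1}}]=E_\pi[k_i|\mathcal A_i]=1.
$$
Hence $E_\pi[K^S|\mathcal F\otimes\mathcal G_{t_i}]=K_i$ for all $i\ge0$, and $P^S$ is $S$-causal.

It remains to show that $P^S$ has finite cost. If $W_{i-1}$ is $P^S$-integrable, then so is $V_i$, by (11). Also $W_i\le V_i+(\log k_i)^-$, and $E_{P^S}(\log k_i)^-\le1/e$. Forward induction from $W_0<\infty$ shows that all $V_i$ and $W_i$ are $P^S$-integrable. Thus $J_\nu(P^S)<\infty$, and (10) gives $J_\nu(P^S)=\Gamma^S$. $\bullet$

Let $\mathcal P_\nu$ be the set of causal laws with $J_\nu(P)<\infty$.

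**Lemma IV.2.** For every $P\in\mathcal P_\nu$, the family $\{N^S:S\subset T\text{ finite}\}$ is uniformly integrable under $P$.

*Proof.* Keep the notation $P=L\pi$. By (11), both $K_i/L_i$ and $1/L_i$ are nonnegative $P$-supermartingales starting at $1$.

*Positive parts.* We have $N^S=\log(K^S/L)+\log L+\lambda d$. The last two terms are integrable and do not depend on $S$. The first satisfies $P(\log(K^S/L)>u)\le e^{-u}$. So the positive parts are uniformly integrable.

*Negative parts.* For $a>0$, let
$$
\tau=\inf\{i:K_i<e^{-a}\},\qquad F=\{\tau\le m+1\}.
$$
Off $F$, (9) gives $N^S\ge-a$. On $F$, it gives
$$
M_\tau=\log K_{\tau-1}+V_\tau\ge-a .
$$
Thus, however far the density drops at time $\tau$, the martingale is still at least $-a$. Optional stopping yields $E_P[(N^S+a)1_F]\ge0$. Therefore
$$
E_P(N^S+a)^-\le E_P[(N^S+a)^+1_F].\tag{12}
$$

On $F$, put $Z=(K^S/L)/(K_\tau/L_\tau)$. The supermartingale property gives $E_P[Z1_F]\le P(F)$. Put $\zeta=\max_{i\ge0}\log(1/L_i)\ge0$. The maximal inequality gives $P(\zeta>u)\le e^{-u}$, so $E_P\zeta^2\le2$.

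Since $a<-\log K_\tau$ on $F$, we have there
$$
N^S+a\le\log Z+\log(L/L_\tau)+\lambda d\le Z+\log^+L+\zeta+\lambda d .
$$
Inserting this in (12) gives
$$
E_P(N^S+a)^-\le E_P\big[(1+\log^+L+\lambda d)1_F\big]+\sqrt{2P(F)}.\tag{13}
$$

Finally, $P^S(F)=E_\pi[K_\tau1_F]\le e^{-a}$. By (10) and data processing,
$$
J_\nu(P)\ge\mathbb D(P\|P^S)\ge aP(F)-\log2 .
$$
So $P(F)\le(J_\nu(P)+\log2)/a$. Hence the right side of (13) tends to $0$ as $a\to\infty$, uniformly in $S$. $\bullet$

### B. The Optimal Kernel

**Theorem IV.3.** Suppose $\Gamma(\nu)<\infty$, and let the finite sets $S_n$ increase to $T$.

1. The functional $J_\nu$ has a unique causal minimizer $P^\nu=K^\nu\pi$. Moreover, $K^{S_n}\to K^\nu$ in $L^1(\pi)$ and $\Gamma^{S_n}\uparrow\Gamma(\nu)$.
2. Write $K^\nu=e^{N^\nu-\lambda d}$, with $N^\nu=-\infty$ where $K^\nu=0$. For every $P\in\mathcal P_\nu$, we have $N^{S_n}\to N^\nu$ in $L^1(P)$, and
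$$
E_PN^\nu=\Gamma(\nu),\qquad J_\nu(P)=\Gamma(\nu)+\mathbb D(P\|P^\nu).\tag{14}
$$
3. There are $\mathcal F_t\otimes\mathcal G_{t-}$-measurable functions $N_t$ such that $N_t=E_P[N^\nu|\mathcal F_t\otimes\mathcal G_t]$ for every $P\in\mathcal P_\nu$ and $t\in T$.
4. If $d\in L^1(\pi)$, then $K^\nu>0$ almost everywhere, $N^\nu\in L^1(\pi)$, and
$$
N_t=E_\pi[N^\nu|\mathcal F_t\otimes\mathcal G],\qquad\int N^\nu(x,y)\mu(dx)=\Gamma(\nu)\quad\text{for }\nu\text{-a.e. }y.
$$

Part 4 says that, for almost every fixed path $y$, the process $N_t(\cdot,y)$ is a martingale of the source. Its mean does not depend on $y$, and its value at $t$ uses only the strict past of $y$.

*Proof.* 1) For $n'\ge n$, the law $P^{S_{n'}}$ is $S_n$-causal. By (10) and Pinsker's inequality,
$$
\tfrac12\|K^{S_{n'}}-K^{S_n}\|_1^2\le\mathbb D(P^{S_{n'}}\|P^{S_n})=\Gamma^{S_{n'}}-\Gamma^{S_n}.
$$
Thus $\Gamma^{S_n}$ is non-decreasing. It is bounded by $\Gamma(\nu)$, so $K^{S_n}$ has an $L^1$ limit $K^\nu$.

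The conditions in part 2 of Lemma II.4 pass to this limit, so $P^\nu$ is causal. Fatou's lemma gives $J_\nu(P^\nu)\le\lim\Gamma^{S_n}\le\Gamma(\nu)$, so equality holds throughout. For any minimizer $P$, (10) gives $\mathbb D(P\|P^{S_n})\to0$, whence $P=P^\nu$.

2) Let $P\in\mathcal P_\nu$. By (10) and lower semicontinuity of relative entropy, $\mathbb D(P\|P^\nu)<\infty$. So $P\ll P^\nu$, and $K^\nu>0$ holds $P$-a.s.

By (9), $N^{S_n}\to N^\nu$ in $P$-probability. By Lemma IV.2, the convergence holds in $L^1(P)$. Hence $E_PN^\nu=\lim\Gamma^{S_n}=\Gamma(\nu)$. The second identity follows from $J_\nu(P)=E_P\log(L/K^\nu)+E_PN^\nu$.

3) For large $n$, the instant $t$ is some element $t_i$ of $S_n$. The corresponding $M_i$ is $\mathcal F_t\otimes\mathcal G_{t-}$-measurable. It equals $E_P[N^{S_n}|\mathcal F_t\otimes\mathcal G_t]$ for every $P\in\mathcal P_\nu$.

By part 2, these functions converge in $L^1(P)$ to $E_P[N^\nu|\mathcal F_t\otimes\mathcal G_t]$. Let $N_t$ be their limit under $P^\nu$. It is also their limit under each $P$, because $P\ll P^\nu$.

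4) In this case $\pi\in\mathcal P_\nu$, so parts 2 and 3 apply to $\pi$. The function $V_{j+1}$ is $\mathcal F\otimes\mathcal G_{t_j}$-measurable, and $\pi$ is a product measure. Hence $E_\pi[V_{j+1}|\mathcal F_{t_j}\otimes\mathcal G]=W_j$.

It follows that $E_\pi[N^S|\mathcal F_{t_i}\otimes\mathcal G]=M_i$ for all $i\ge0$, where $M_0=\Gamma^S$. Now take $S=S_n$ and pass to the limit in $L^1(\pi)$. $\bullet$

**Theorem IV.4.** Let $P=\mu\otimes q$ be causal with $I(P)+\lambda E_Pd<\infty$. Let $\nu=\nu_P$ and $K=dP/d(\mu\times\nu)$. The following are equivalent.

1. $P$ is $\lambda$-optimal.
2. For $\mu$-a.e. $x$,
$$
q(dy;x)=e^{-\lambda d(x,y)+N^\nu(x,y)}\,\nu(dy),\tag{15}
$$
and for every probability measure $\nu'$ on $\mathcal Y$ and every $\varepsilon\in(0,1)$,
$$
\int K^{(1-\varepsilon)\nu+\varepsilon\nu'}\,d(\mu\times\nu')\le1.\tag{16}
$$

Under Assumption III.3, they are also equivalent to the following.

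3. There are $\lambda$-admissible potentials $N_k$ with $N_k\to\log K+\lambda d$ in $L^1(P)$.

If $P$ is $\lambda$-optimal and $D=E_Pd$, then
$$
R(D)=-\lambda D+E_PN^\nu=-\lambda D+\lim_n\Gamma^{S_n}.\tag{17}
$$

*Proof.* We have $I(P)+\lambda E_Pd=J_\nu(P)\ge\Gamma(\nu)\ge\Lambda(\lambda)$. By (4), statement 1 therefore holds exactly when $P=P^\nu$ and $\nu$ minimizes $\Gamma$. The identity $P=P^\nu$ is (15). We show that $\nu$ minimizes $\Gamma$ if and only if (16) holds.

Let $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu'$. Let $\omega$ be $\nu$ or $\nu'$, and suppose $\Gamma(\omega)<\infty$. Since $d\omega/d\nu_\varepsilon$ is bounded, $P^\omega\in\mathcal P_{\nu_\varepsilon}$. In particular $\Gamma(\nu_\varepsilon)<\infty$, so (16) makes sense. By (14) and Jensen's inequality,
$$
\Gamma(\omega)-\Gamma(\nu_\varepsilon)=E_{P^\omega}\log\frac{K^\omega}{K^{\nu_\varepsilon}}\ge-\log\int K^{\nu_\varepsilon}d(\mu\times\omega).\tag{18}
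$$

If $\nu$ minimizes $\Gamma$, then (18) with $\omega=\nu$ gives $\int K^{\nu_\varepsilon}d(\mu\times\nu)\ge1$. Since $\int K^{\nu_\varepsilon}d(\mu\times\nu_\varepsilon)=1$, condition (16) follows.

Conversely, assume (16), and let $\Gamma(\nu')<\infty$. Then (18) with $\omega=\nu'$ gives $\Gamma(\nu')\ge\Gamma(\nu_\varepsilon)$ for all $\varepsilon$. By (5), the map $\varepsilon\mapsto\Gamma(\nu_\varepsilon)$ is a supremum of affine functions, so it is lower semicontinuous. Letting $\varepsilon\downarrow0$ gives $\Gamma(\nu')\ge\Gamma(\nu)$. This proves that statements 1 and 2 are equivalent.

If statement 3 holds, then $I(P)+\lambda E_Pd=\lim c(N_k)\le\Lambda(\lambda)$ by Lemma II.4. This is statement 1.

Now assume statement 1 and Assumption III.3. By (7), choose admissible $N_k$ with $c(N_k)\to\Lambda(\lambda)$. Put $\Delta_k=N_k-\lambda d-\log K$. Then $E_Pe^{\Delta_k}\le1$ and $E_P\Delta_k\to0$, so
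$$
E_P[e^{\Delta_k}-1-\Delta_k]\to0 .
$$
For each $\delta>0$ there is $C_\delta$ such that $|z|\le\delta+C_\delta(e^z-1-z)$ for all real $z$. Hence $E_P|\Delta_k|\to0$, which is statement 3.

Finally, a $\lambda$-optimal law satisfies $I(P)=R(E_Pd)$. This and Theorem IV.3 give (17). $\bullet$

By Lemma II.3, formulas (15) and (17) hold for every law that attains $R(D)$, for each $D$ covered by that lemma.

## V. PROPERTIES OF THE OPTIMAL RECONSTRUCTION KERNEL

### A. Discrete Time

Let $T=\{0,\dots,n\}$, $\mathcal F_i=\sigma(X^i)$ and $\mathcal F=\mathcal F_n$. Let $d=\sum_i\rho_i(x^i,y^i)$, with finite nonnegative terms. Take $S=T$ in (8) and subtract the distortion already incurred. Then (15) becomes
$$
q_i(dy_i;y^{i-1},x^i)\propto e^{s\rho_i-g_i}\,\nu_i(dy_i;y^{i-1}),
$$
where
$$
g_n=0,\qquad g_{i-1}=-E_\mu\Big[\log\int e^{s\rho_i-g_i}\,\nu_i(dy_i;y^{i-1})\,\Big|\,\mathcal F_{i-1}\Big].
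$$
This recovers the recursion of [5], [6], with no differentiability hypothesis.

The terms $g_i$ cannot be dropped. Let $X_0=X_1$ and $X_2$ be two independent fair bits, with Hamming distortion. The constant
$$
N=-\log\frac{(1+e^{-2\lambda})(1+e^{-\lambda})}4
$$
is admissible, with strict inequality when $y_0\ne y_1$. Its value is attained by taking $Y_1=Y_0$ and using independent binary symmetric channels at times $0$ and $2$, with crossover probabilities $1/(1+e^{2\lambda})$ and $1/(1+e^\lambda)$.

By part 3 of Lemma II.4, every optimal law has $Y_0=Y_1$ and density $e^{N-\lambda d}$. Its tilt therefore has coefficient $2s$ at time $0$ and $s$ at time $2$. So (2) fails for every choice of its parameter.

### B. Continuous Time

Let the source filtration $(\mathcal F_t)_{0\le t\le1}$ be complete and right-continuous. A reconstruction is a random measurable path $U$ on $[0,1]$, where paths that agree almost everywhere are identified. It is causal if $U|_{[0,t]}$ is conditionally independent of $\mathcal F$ given $\mathcal F_t$, for every $t$. We consider two fidelity criteria.

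- **(a)** $U$ takes values in $\mathbb R^k$ and $d=\int_0^1|\xi_u(x)-U_u|^2du$, where $\xi$ is measurable and $E\int_0^1|\xi_u|^2du<\infty$.
- **(b)** $U$ takes values in a finite set $A$ and $d=\int_0^1\rho_u(x,U_u)\,du$, where $\rho\ge0$ is bounded and measurable.

In case (b), identify $A$ with the vertices of the standard simplex. In both cases, encode $U$ by
$$
Y_t=\int_0^tU_u\,du,\qquad t\in T=\mathbb Q\cap(0,1],
$$
and put $d=\infty$ on sequences that do not encode an allowed square integrable path.

**Corollary V.1.** In cases (a) and (b), $R(D)$ is attained whenever it is finite. Every $\lambda$-optimal kernel has the form (15), and all four parts of Theorem IV.3 apply to it.

Suppose also that $(\mathcal F_t)$ is the augmented filtration of a Brownian motion $\beta$, and that $\mathcal F=\mathcal F_1$. Then
$$
q(dy;x)=\exp\Big(\Lambda(\lambda)-\lambda d(x,y)+\int_0^1Z_u\cdot d\beta_u\Big)\,\nu(dy),\tag{19}
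$$
where $Z$ is predictable for the usual $\pi$-augmentation of the joint filtration of the source and the reconstruction.

*Proof.* The encoding is injective and weakly continuous on $L^2$. By the Lusin–Souslin theorem, its inverse is Borel. For rational $t$, the variables $Y^t$ and $U|_{[0,t]}$ generate the same $\sigma$-algebra. By right-continuity, causality at rational instants implies causality at all instants. So the encoded problem is equivalent to the original one.

*Case (a).* The sublevel sets of $d(x,\cdot)$ are images of weakly compact balls, so Theorem III.4 applies. A law of finite distortion has $E\|U\|_{L^2}^2<\infty$. Hence $d\in L^1(\mu\times\nu)$.

*Case (b).* First allow simplex-valued paths, and extend $\rho$ linearly. These paths form a weakly compact set on which $d(x,\cdot)$ is continuous. So Theorem III.4 applies to the relaxed problem.

Let $P$ be a causal law for the relaxed problem. Take for $U$ the left derivative of $Y$, which has a version predictable in the filtration of $Y$. For $a\in A$, let $\bar\rho^{\,a}$ be the conditional expectation of $\rho_u(x,a)$, under $du\times P$, given the predictable $\sigma$-algebra of $Y$. Let $U'_u$ be the first letter $a$ that minimizes $\bar\rho^{\,a}_u$. Then
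$$
E\,d(X,U')=E\int_0^1\min_a\bar\rho^{\,a}_u\,du\le E\int_0^1\sum_aU_u^a\,\bar\rho^{\,a}_u\,du=E\,d(X,U).
$$
The path $U'$ is a nonanticipative function of $Y$, so it is causal and carries no more information. Hence an $A$-valued minimizer exists. Integrability of $d$ under $\mu\times\nu$ follows from the boundedness of $\rho$.

*Brownian source.* Under $\pi$, the path $Y$ is independent of $\beta$. So $\beta$ has the martingale representation property in the augmented filtration $(\mathcal F_t\otimes\mathcal G)$. By part 4 of Theorem IV.3, and since $\Gamma(\nu)=\Lambda(\lambda)$,
$$
E_\pi[N^\nu|\mathcal F_t\otimes\mathcal G]=\Lambda(\lambda)+\int_0^tZ_u\cdot d\beta_u .
$$
This continuous process equals $N_t$ at rational instants, so it is adapted to the joint filtration. The same is then true of its covariation $\int_0^tZ_u\,du$ with $\beta$. The left derivative of this covariation is the required version of $Z$. $\bullet$

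### C. Sharp Integrability of the Optimal Density

If $0\le\lambda d\le B$, the optimal density of the classical problem lies between $e^{-B}$ and $e^B$. The next theorem shows that no such uniform bound holds in the causal problem, and gives the exact substitute.

**Theorem V.2.** Let $p\in\mathbb R\setminus[0,1]$, and put
$$
B_p=\Big|\frac1p+\frac1{p-1}+2\log\frac p{p-1}\Big|.
$$

1. If $B<B_p$, there is a finite constant $C(p,B)$ with the following property. For any time set, source, alphabets and distortion with $0\le\lambda d\le B$, the density $K$ of every $\lambda$-optimal law $P$ satisfies
$$
\int K^p\,d(\mu\times\nu_P)\le C(p,B).
$$
2. If $B\ge B_p$, no such constant exists, even for finite horizons, an i.i.d. uniform source on four letters, and binary reconstruction.

*Proof.* Put
$$
h(r)=\max\{r^2,(r-p)(r-p+1)\}>0,\qquad H(r)=\int_r^\infty\frac{du}{h(u)}.
$$
For $p>1$, the two branches of $h$ meet at $r_0=p(p-1)/(2p-1)$. Therefore
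$$
H(-\infty)=\frac1{r_0}+\log\frac{p-r_0}{p-1-r_0}=B_p .
$$
The substitution $(p,r)\mapsto(1-p,-r)$ gives $H(-\infty)=B_p$ for $p<0$ as well. So $H$ is a decreasing bijection from $\mathbb R$ onto $(0,B_p)$.

For a positive function $\varphi(v)$, let $\psi(z)=z^p\varphi(-\log z)$ and $r=\varphi'/\varphi$. Wherever the derivatives exist, with $v=-\log z$,
$$
\varphi''=\varphi\,(r'+r^2),\qquad\psi''(z)=z^{p-2}\varphi\,\big(r'+(r-p)(r-p+1)\big).\tag{20}
$$

*Part 1.* Choose $\delta>0$ with $B+\delta<B_p$. On $[0,B]$, set $r(v)=H^{-1}(v+\delta)$ and $\varphi(v)=\exp\int_0^vr$. Then $r'=-h(r)$. By (20), both $\varphi$ and $\psi$ are concave.

In (8), all $V_i$ and $W_i$ lie in $[0,B]$. Two applications of Jensen's inequality give
$$
E_\pi[K_i^p\varphi(W_i)|\mathcal A_i]=K_{i-1}^pe^{pV_i}E_\pi[\psi(e^{-W_i})|\mathcal A_i]\le K_{i-1}^p\varphi(V_i),
$$
$$
E_\pi[K_{i-1}^p\varphi(V_i)|\mathcal H_{i-1}]\le K_{i-1}^p\varphi(W_{i-1}).
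$$
Hence $E_\pi(K^S)^p\le\max\varphi/\min\varphi$ for every finite $S$. Theorems IV.3 and IV.4, with Fatou's lemma, give the same bound for $K$.

*Part 2, realization.* Let $w(\alpha_1,\gamma_1,\dots,\alpha_n,\gamma_n)\in[0,B]$ be any function of independent fair bits. Run (8) with source letters $\alpha_i$, reconstruction letters $\gamma_i$, and $\lambda d=w$. Let $v(w)$, $K_w$ and $N_w$ be the resulting value, density and potential.

We claim that $E K_w^p$ is the moment of an optimal density. Let $X_i=(\alpha_i,\kappa_i)$, where the $\kappa_i$ are further independent fair bits. Define $\lambda d(x,y)$ to be $w$ evaluated at $\gamma_i=y_i\oplus\kappa_i$. With uniform $\nu$, the recursion (8) gives $K_w$ and $N_w$ evaluated at the same arguments.

Averaging over the $\kappa_i$ shows that $\int K_w\,d\mu=1$ for every $y$. So the output distribution is $\nu$, and $N_w$ is an admissible elementary potential. Both $c(N_w)$ and the cost of the law equal $v(w)$. By Lemma II.4, the law is $\lambda$-optimal.

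*Part 2, concavity.* Suppose a uniform bound $C$ exists. Define
$$
\varphi(v)=\sup\{E K_w^p:v(w)=v\},\qquad v\in[0,B],
$$
where $n$ is arbitrary. Constant functions $w$ show that $1\le\varphi\le C$.

Take $w^0$ and $w^1$ with values $v_0$ and $v_1$. By appending unused letters, we may assume they have equal lengths. Prepend a new pair $(\alpha,\gamma)$, and combine the two functions in either of two ways.

- If $\alpha$ selects between them, the new value is $(v_0+v_1)/2$. The new moment is the average of the two moments.
- If $\gamma$ selects between them, the new value $v$ satisfies $e^{-v}=(e^{-v_0}+e^{-v_1})/2$. The new moment is $\frac12\sum_je^{p(v-v_j)}EK_{w^j}^p$.

Thus $\varphi$ and $\psi$ are midpoint concave. Being bounded, they are concave on the interiors of their domains.

*Part 2, contradiction.* Let $r=\varphi'_+/\varphi$, which is non-increasing because $\log\varphi$ is concave. By (20), $r'\le-h(r)$ almost everywhere. So $H(r(v))$ is non-decreasing, with derivative at least $1$ almost everywhere. It follows that $H(r(v))-v$ is non-decreasing on $(0,B)$.

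Its limit at $0$ is at least $0$, and its limit at $B$ is at most $B_p-B$. Therefore $B\le B_p$.

If $B=B_p$, then $H(r(v))=v$ throughout. Since $H(r)\sim1/r$ as $r\to\infty$, we get $r(v)\sim1/v$ as $v\downarrow0$. Then $\log\varphi(v)\to-\infty$, which contradicts $\varphi\ge1$. Hence a uniform bound forces $B<B_p$. $\bullet$

For example, the second moment is uniformly bounded exactly when $B<\frac32+2\log2$.

## VI. CONCLUSION AND FUTURE WORK

### A. Conclusion

At a negative slope, an optimal causal kernel is its output distribution tilted by the distortion and by a martingale that uses only the strict past of the reconstruction. This holds for every measurable distortion and every countable ordered time set. It reduces to the known recursion for a finite horizon, and to a stochastic integral for the Brownian sources of Corollary V.1. Existence and duality hold under Assumption III.3, with no regularity condition on the source.

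### B. Future Work

As in the classical theory, the optimal output distribution is characterized implicitly. The supremum over elementary potentials in (7) is not claimed to be attained, and $N^\nu$ is defined only almost everywhere. It would be useful to know when $N^\nu$ extends, in continuous time, to a nonanticipative potential that satisfies the admissibility inequality on every path. Sources driven by feedback are not treated here.

## REFERENCES

[1] C. D. Charalambous, P. A. Stavrou and C. K. Kourtellaris, "Causal rate distortion function on abstract alphabets and optimal reconstruction kernel," arXiv preprint, 2011.

[2] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Problems of Information Transmission*, vol. 9, 1973.

[3] C. D. Charalambous, P. A. Stavrou and N. U. Ahmed, "Nonanticipative rate distortion function and relations to filtering theory," *IEEE Trans. Automatic Control*, vol. 59, 2014.

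[4] C. D. Charalambous and P. A. Stavrou, "Directed information on abstract spaces: properties and variational equalities," *IEEE Trans. Information Theory*, vol. 62, 2016.

[5] P. A. Stavrou, T. Charalambous, C. D. Charalambous and S. Loyka, "Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss–Markov processes," *SIAM J. Control and Optimization*, vol. 56, 2018. Theorem numbering and hypotheses are as in arXiv:1603.04172.

[6] J. Steiner, C. Stewart and F. Matějka, "Rational inattention dynamics: inertia and delay in decision-making," *Econometrica*, vol. 85, 2017.

[7] J. Miao and H. Xing, "Dynamic discrete choice under rational inattention," *Economic Theory*, doi:10.1007/s00199-023-01512-1.

[8] J. Zou, L. Fan, J. Gao and J. Wang, "Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets," arXiv:2601.07246, 2026.

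[9] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungarica*, vol. 9, 1974.

[10] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, 1975.

[11] R. Lassalle, "Causal transport plans and their Monge–Kantorovich problems," *Stochastic Analysis and Applications*, vol. 36, 2018.

[12] B. Acciaio, J. Backhoff-Veraguas and A. Zalashko, "Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization," *Stochastic Processes and their Applications*, vol. 130, 2020.

[13] S. Eckstein and G. Pammer, "Computational methods for adapted optimal transport," *Annals of Applied Probability*, vol. 34, 2024.

[14] Yu. M. Kabanov and C. Stricker, "On the optimal portfolio for the exponential utility maximization: remarks to the six-author paper," *Mathematical Finance*, vol. 12, 2002.

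[15] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, vol. 12, 1984.

[16] V. Vasyunin, "The sharp constant in the reverse Hölder inequality for Muckenhoupt weights," *St. Petersburg Mathematical Journal*, vol. 15, 2004.
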